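\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newtheorem{theo}{\bf Theorem}[section]
\newtheorem{defi}{\bf Definition}[section]
\newtheorem{nota}{\bf Notation}[section]
\newtheorem{lem}{\bf Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\begin{center}
{\bf {\Large An integrality bound for two-level plans in blocks of odd size, and plans which attain it}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vskip10pt
\noindent{\bf {\large Abstract}}
\vskip5pt

Consider main effect plans for $m$ two-level factors in $b$ blocks of odd size $k$. With levels coded $0,1$, the information on a factor is at most $\theta=b(k^2-1)/(4k)$. We prove that if $(\theta-\lfloor\theta\rfloor)^m<k^{-b}$, then the least eigenvalue of the C-matrix is at most $\lfloor\theta\rfloor$. Under this condition the bound is attained whenever $k$ is sufficiently large, $b\geq k^2$ is a multiple of $4$ and $m\leq bk/200$. In that range, some plan orthogonal through the block factor (POTB) is E-optimal if and only if the integer $k(\theta-\lfloor\theta\rfloor)$ is even.

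When $b$ is a power of two, we also obtain saturated plans which are A-, D- and E-optimal for $k=3$, and E-optimal for $k=5$, $b\not\equiv4\pmod 5$. Finally, we show that a series of POTBs stated to be E-optimal by Bagchi and Bagchi (2020) is not so, and we prove their conjecture on an A-optimal plan.

\section{Introduction}

A block of odd size cannot contain the two levels of a factor equally often. Mukerjee, Dey and Chatterjee (2002) showed that a plan may be universally optimal in spite of such non-orthogonality to the blocks. The property behind this was named orthogonality through the block factor by Bagchi (2010). Two-level plans in blocks of odd size were studied further by Jacroux (2013). Jacroux and Kealy-Dichone (2014, 2015) and SahaRay and Dutta (2018) obtained optimality results for particular residues of the number of runs modulo $4$.

Bagchi and Bagchi (2020) found an unusual E-optimal plan for seven factors in two blocks of size five. It is a POTB, and each of its factors is split $4:1$ in one block. With levels coded $0,1$, each factor has information $2$, whereas $3:2$ splits would give $12/5$. From this plan and a Hadamard matrix of order $h\geq2$ they derived a POTB for $7h$ factors in $2h$ blocks, with information $2h$, and stated that it is E-optimal too.

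Now $2$ is the integer part of $12/5$. In this paper we ask whether that is an accident. We show that it is an instance of a bound which holds for any number of blocks, provided that there are enough factors, and that the relevant residue is that of $b$ modulo $k$. In particular, the proper continuation of the value $2$ is $\lfloor 12h/5\rfloor$ rather than $2h$, at least when $h$ is a power of two and $h\not\equiv2\pmod5$. We have not found this bound in earlier work.

Section 2 fixes the notation. In Section 3 we prove the bound [see Theorem \ref{Ebound}] and a companion for the A- and D-criteria [see Theorem \ref{ADE}]. The second argument also settles the conjecture of Bagchi and Bagchi (2020) [see Theorem \ref{conj}]. Section 4 contains the constructions. In Section 4.1 we obtain optimal plans with at most $2b$ factors, for $b$ a power of two with $b\equiv\pm4\pmod k$ [see Theorem \ref{pairs}]. We then determine the E-optimum, and decide when a POTB attains it, in the range stated in the abstract [see Theorem \ref{main}]. In Section 4.2 we treat blocks of size five [see Theorem \ref{five}] and improve upon every member of the series mentioned above [see Theorem \ref{better}].

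\section{Preliminaries}

We use the additive model with fixed block effects and main effects, and uncorrelated errors of equal variance. Optimality always refers to the class of all plans with the same $b$, $k$ and $m$.

\begin{nota}\label{setup}
(a) A plan has $m$ factors at levels $0,1$, and $b$ blocks of odd size $k\geq3$. The $bk\times m$ matrix whose rows are the runs, listed block by block, is denoted by $Z$. The $b\times m$ matrix of its block totals is denoted by $L$. As usual, $J$ is an all-ones matrix.

(b) The C-matrix of the plan is
\begin{equation}\label{Cmat}
C=Z'Z-\tfrac1k L'L=\tfrac14X'(I_b\otimes\Pi)X,\quad\mbox{where } X=2Z-J,\;\;\Pi=I_k-\tfrac1kJ_k .
\end{equation}
Its least eigenvalue is denoted by $\lambda(C)$. (The matrix $\tilde C$ of Bagchi and Bagchi (2020), defined by orthonormal contrasts, is $2C$.)

(c) We put $\theta=b(k^2-1)/(4k)$ and write
$$\theta=f+\delta/k,\qquad f,\delta\mbox{ integers},\quad 0\leq\delta<k .$$
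Thus $4\delta\equiv-b\pmod k$. In particular, $\delta=0$ if and only if $k$ divides $b$.
\end{nota}

\begin{defi}
(a) A plan is {\bf connected} if $C$ is non-singular. This requires $m\leq b(k-1)$, and a connected plan with $m=b(k-1)$ is {\bf saturated}.

(b) A connected plan is A-optimal if it minimizes $\tr C^{-1}$, D-optimal if it maximizes $\det C$, and E-optimal if it maximizes $\lambda(C)$.

(c) Factors $x\neq y$ are {\bf orthogonal through the block factor} if $C_{xy}=0$. The plan is a {\bf POTB} if $C$ is diagonal.

(d) A factor is {\bf balanced} if it is at level $1$ in $(k\pm1)/2$ runs of every block.
\end{defi}

Deleting factors replaces $C$ by a principal submatrix. So it does not decrease $\lambda(C)$, and it takes a POTB to a POTB.

\begin{lem}\label{basic}
(a) The matrix $kC$ has integer entries. For each factor $x$ we have $C_{xx}=\theta-2\nu_x/k$, where $\nu_x$ is a non-negative integer which vanishes if and only if $x$ is balanced.

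(b) If $\delta\neq0$, then any $b+1$ balanced factors include a pair $x\neq y$ with $|C_{xy}|\geq1/k$.
\end{lem}

{\bf Proof :} (a) The first statement is clear from (\ref{Cmat}). A block in which the less frequent level of $x$ occurs $l=(k-1)/2-i$ times contributes $l(k-l)/k=\theta/b-i(i+1)/k$ to $C_{xx}$. This gives the second.

(b) Suppose not, and delete all the other factors. Then $C=\theta I_{b+1}$. As $L$ has only $b$ rows, $Lu=0$ for some $u\neq0$, so that $Z'Zu=\theta u$. But a rational eigenvalue of an integer matrix is an integer, while $\theta$ is not. $\Box$

\section{Bounds for plans with more factors than blocks}

A plan with $C=\theta I$ is universally optimal. By Lemma \ref{basic}, there is no such plan if $m>b$ and $k$ does not divide $b$. {\bf How much information must then be given up, and can the best plan still be a POTB?} We begin with the E-criterion. The argument is of the kind used for the traces of totally positive algebraic integers: a positive integer is compared with a product of small numbers.

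\begin{theo}\label{Ebound}
Suppose
\begin{equation}\label{cond}
(\delta/k)^m<k^{-b}.
\end{equation}

(a) Every plan satisfies $\lambda(C)\leq f$.

(b) If $\delta$ is odd, then every POTB satisfies $\lambda(C)<f$.
\end{theo}

{\bf Proof :} (a) Suppose $C-fI$ is positive definite. Then
$$k^b\det(C-fI)=\det\left[\begin{array}{cc}kI_b&L\\L'&Z'Z-fI\end{array}\right]$$
is a positive integer. The diagonal entries of $C-fI$ are at most $\delta/k$. So Hadamard's inequality gives $1\leq k^b(\delta/k)^m$, contrary to (\ref{cond}).

(b) If a POTB has $\lambda(C)=f$, then $C_{xx}=f$ for some $x$. Lemma \ref{basic} (a) then gives $\delta=2\nu_x$. $\Box$

\vspace{.5em}

{\bf Remark 3.1 :} For $\delta=1$, condition (\ref{cond}) says that $m>b$. For $\delta\leq\sqrt k$, it holds as soon as $m>2b$. In general, since $\delta/k\leq e^{-(k-\delta)/k}$, it holds if $m(k-\delta)>bk\log k$. It cannot be dropped altogether [see Theorem \ref{five} (d)].

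\vspace{.5em}

For the A- and D-criteria we need the following form of Tur\'an's theorem, due to Caro (1979) and Wei (1981): a graph with vertex degrees $d_x$ has an independent set of size at least $\sum_x1/(d_x+1)$.

\begin{nota}
For $m>b$, $K_{m,b}$ denotes the block diagonal matrix of order $m$ having $b$ all-ones diagonal blocks whose orders differ by at most one.
\end{nota}

For $b=2$ this is the pattern in the determinant bound of Ehlich (1964) and Wojtas (1964).

\begin{lem}\label{turan}
Let $M$ be a real positive definite matrix of order $m>b$, and let $a\geq m$ be real. Suppose each diagonal entry of $M$ is either equal to $a$ or at most $a-1$. Suppose also that any $b+1$ indices with diagonal entry $a$ include a pair $x\neq y$ with $|M_{xy}|\geq1$. Then, with $M_*=(a-1)I+K_{m,b}$,
$$\tr M^{-1}\geq\tr M_*^{-1}\quad\mbox{and}\quad\det M\leq\det M_* .$$
\end{lem}

{\bf Proof :} Form a graph on $U=\{x:M_{xx}=a\}$ by joining $x\neq y$ when $|M_{xy}|\geq1$. Let $N(x)$ be the set of neighbours of $x$, and let $d_x=|N(x)|$. For $x\in U$ and distinct $y,z\in U$ put
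$$t_x=\frac1{a+d_x-1},\qquad h_x=\frac{a+d_x-1}{(a-1)(a+d_x)},\qquad e_{yz}=\max(|M_{yz}|-1,0).$$

Fix $x\in U$. Let $u$ be the vector with entry $1$ at $x$, entry $-t_x\,{\rm sgn}(M_{xy})$ at each $y\in N(x)$, and zero elsewhere. Then
$$u'Mu\leq a-2t_xd_x+t_x^2d_x(a+d_x-1)-\eta_x=h_x^{-1}-\eta_x,$$
where
$$\eta_x=2t_x\sum_{y\in N(x)}e_{xy}-2t_x^2\sum_{\{y,z\}\subseteq N(x)}e_{yz}.$$
The Cauchy--Schwarz inequality gives $(M^{-1})_{xx}\geq1/(u'Mu)$. Since $1/v\geq2h_x-h_x^2v$ for all $v>0$, we get
\begin{equation}\label{local}
(M^{-1})_{xx}\geq h_x+h_x^2\eta_x .
\end{equation}

We claim that $\sum_{x\in U}h_x^2\eta_x\geq0$. If $e_{yz}>0$, then $y$ and $z$ are adjacent, and the coefficient of $e_{yz}$ in this sum is $2/(a-1)^2$ times
$$\frac{a+d_y-1}{(a+d_y)^2}+\frac{a+d_z-1}{(a+d_z)^2}-\sum_{x\in N(y)\cap N(z)}\frac1{(a+d_x)^2}.$$
All degrees are at most $a-1$, and $(v-1)/v^2\geq1/(v+2)$ for $v\geq2$. So each of the first two terms is at least $1/(2a+1)$. There are at most $a-2$ common neighbours, each of degree at least $2$. So the last sum is at most $(a-2)/(a+2)^2$, which is less than $2/(2a+1)$. The claim follows.

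Next, put $r_x=1/(d_x+1)$ for $x\in U$ and $r_x=0$ otherwise. Let $\psi(r)=r/(1+(a-1)r)$. For $x\in U$ we have $(a-1)h_x=1-\psi(r_x)$. For $x\notin U$ we have $(M^{-1})_{xx}\geq1/M_{xx}\geq1/(a-1)$. Hence (\ref{local}) and the claim yield
$$(a-1)\tr M^{-1}\geq m-\sum_x\psi(r_x).$$
Let $g=\lfloor m/b\rfloor$, and let $\alpha+\beta r$ be the linear function which agrees with $\psi$ at $1/g$ and $1/(g+1)$. As $\psi$ is increasing and concave, $\beta>0$, and $\psi(r)\leq\alpha+\beta r$ for $r=0,1,\frac12,\frac13,\ldots$. The Caro--Wei bound gives $\sum_xr_x\leq b$. Therefore
$$(a-1)\tr M^{-1}\geq m-\alpha m-\beta b .$$
On the other hand, a diagonal block of $M_*$ of order $j\in\{g,g+1\}$ contributes $j(1-\psi(1/j))=j-\alpha j-\beta$ to $(a-1)\tr M_*^{-1}$. So equality holds for $M_*$, and the first inequality is proved.

Finally, for $c\geq0$ the matrix $M+cI$ satisfies the hypotheses with $a+c$ in place of $a$. Thus
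$$\log\det M_*-\log\det M=\int_0^\infty\left[\tr(M+cI)^{-1}-\tr(M_*+cI)^{-1}\right]dc\geq0.\quad\Box$$

\begin{theo}\label{ADE}
Suppose $\delta\neq0$ and $m>b$. A connected plan with C-matrix
\begin{equation}\label{Cstar}
C_*=(\theta-\tfrac1k)I+\tfrac1kK_{m,b}
\end{equation}
is A-, D- and E-optimal. Whether or not such a plan exists, every plan has $\lambda(C)\leq\theta-1/k$.
\end{theo}

{\bf Proof :} For a connected plan, take $M=kC$ and $a=k\theta$. Then $a\geq b(k-1)\geq m$. By Lemma \ref{basic}, Lemma \ref{turan} applies, and it gives A- and D-optimality.

If some factor of a plan is not balanced, then $\lambda(C)\leq\theta-2/k$. Otherwise Lemma \ref{basic} (b) provides a $2\times2$ principal submatrix with least eigenvalue at most $\theta-1/k=\lambda(C_*)$. $\Box$

\vspace{.5em}

Table 4.2.2 of Bagchi and Bagchi (2020) gives a plan with $b=2$, $k=5$, $m=6$ and $C=2I+\frac25K_{6,2}$. They conjectured that it is A-optimal, and that no plan in this set up has $C=\theta I$. The second part is a case of Lemma \ref{basic} (b). We now prove the first.

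\begin{theo}\label{conj}
For $b=2$, $k=5$, $m=6$, a plan with $C=2I+\frac25K_{6,2}$ is A- and D-optimal.
\end{theo}

{\bf Proof :} For any connected plan in this set up, take $M=\frac52C$ and $a=6$. By Lemma \ref{basic} (a), $M_{xx}=6$ if $x$ is balanced and $M_{xx}\leq5$ otherwise. Interchanging the levels of a factor changes only signs in $C$. So we may assume that the column of $L$ for each balanced factor is $(2,2)'$ or $(2,3)'$.

Among three balanced factors, some two, say $x$ and $y$, have the same column. Then $(L'L)_{xy}$ is $8$ or $13$, so that $5C_{xy}\equiv2\pmod5$ and $|M_{xy}|\geq1$. Lemma \ref{turan} now applies, and $\frac25M_*=2I+\frac25K_{6,2}$. $\Box$

\section{Construction of plans attaining the bounds}

Our plans are obtained by substituting matrices for the variables of an orthogonal design. This is a standard method for constructing Hadamard matrices [see Geramita and Seberry (1979)]. Here each row of the design becomes a block.

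\begin{defi}
(a) A $b\times p$ {\bf array with weights} $(w_1,\ldots,w_r)$ is a list $A_1,\ldots,A_r$ of $b\times p$ matrices with entries $0,\pm1$, exactly one of which is non-zero in each position, such that
$$A_i'A_i=w_iI_p,\qquad A_i'A_j+A_j'A_i=0\quad(i\neq j).$$
Thus $\sum w_i=b$. Zero weights are allowed.

(b) $H(n,p)$ denotes an $n\times p$ matrix with entries $\pm1$ and mutually orthogonal columns. We allow $n=0$.

(c) A {\bf set of cells} is a list $X_1,\ldots,X_r$ of $k\times g$ matrices with entries $\pm1$ such that every $X_i'\Pi X_j$ is symmetric.
\end{defi}

An $H(n,p)$ is an array with the single weight $n$. When arrays with $p$ columns are placed one below another, their weights add.

\begin{lem}\label{plug}
Given an array and a set of cells as above, $X=\sum_iA_i\otimes X_i$ defines a plan for $pg$ factors in $b$ blocks of size $k$, with
$$C=I_p\otimes\tfrac14\sum_iw_iX_i'\Pi X_i .$$
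\end{lem}

{\bf Proof :} The entries of $X$ are $\pm1$. By (\ref{Cmat}), $4C=\sum_{i,j}A_i'A_j\otimes X_i'\Pi X_j$. For $i\neq j$ the terms $(i,j)$ and $(j,i)$ cancel. $\Box$

\vspace{.5em}

We use three known results. They are due to Wallis (1976), Robinson (1977) and de Launey (2000) respectively; the last is stated in a weakened form.

\begin{lem}\label{known}
(a) Any three non-negative integers with sum $2^N$ are the weights of a $2^N\times2^N$ array.

(b) For $N\geq3$ there is a $2^N\times2^N$ array with weights
$$(1,1,1,1,2,2,4,4,\ldots,2^{N-2},2^{N-2}).$$

(c) If $n$ is a sufficiently large multiple of $4$, then an $H(n,p)$ exists for every $p\leq n/4$.
\end{lem}

\subsection{Blocks of arbitrary odd size}

We say that a cell $X_i$ has {\bf index} $\mu_i$ and {\bf sum} $s_i$ if $X_i'X_i=4\mu_iI+(k-4\mu_i)J$ and each of its columns adds up to $s_i$. For such a cell,
$$\tfrac14X_i'\Pi X_i=\mu_iI+\Big(\frac\theta b-\frac{s_i^2-1}{4k}-\mu_i\Big)J .$$
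Suppose all the cells are of this kind, with sums $\pm1$ or $\pm3$. Let $\omega$ be the total weight of those with sum $\pm3$. Then Lemma \ref{plug} gives
\begin{equation}\label{flat}
C=I_p\otimes\Big(\sigma I_g+\big(\theta-\sigma-\tfrac{2\omega}k\big)J_g\Big),\qquad\mbox{where }\sigma=\sum_iw_i\mu_i .
\end{equation}

\begin{theo}\label{pairs}
Suppose $b$ is a power of two and $b\equiv\pm4\pmod k$. Then, for $b<m\leq2b$, there is a plan with C-matrix (\ref{Cstar}). It is A-, D- and E-optimal.

For $k=3$ this covers every power of two $b$ and every $m>b$ admitting a connected plan.
\end{theo}

{\bf Proof :} Here $\delta=1$ or $k-1$. Take $g=2$. For $0\leq\mu\leq(k-1)/2$, form a cell by placing below the row $(1,1)$ first $\mu$ copies of $2I_2-J_2$, and then $(k-1)/2-\mu$ matrices which are alternately $-J_2$ and $J_2$. It has index $\mu$ and sum $\pm1$. For any two such cells, $X_i'\Pi X_j$ is a linear combination of $I$ and $J$, and so is symmetric.

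Use the cells of indices $\mu=\lfloor k/4\rfloor$ and $\mu+1$, with $p=b$. By Lemma \ref{known} (a), $\sigma$ can be any integer from $b\mu$ to $b(\mu+1)$. Since $b\mu<\theta<b(\mu+1)$, we can arrange that $\theta-\sigma=\pm1/k$. If the sign is negative, interchange the levels of one factor in each pair. By (\ref{flat}), we get (\ref{Cstar}) with $m=2b$. For smaller $m$, delete one factor from each of $2b-m$ pairs. Optimality follows from Theorem \ref{ADE}. $\Box$

\vspace{.5em}

To accommodate many more factors we need wider cells.

\begin{theo}\label{wide}
Let $g=2^d-1\geq3$, and let $n_0$ be the one of $k-2g\pm1$ which is a multiple of $4$. Suppose $n_0>0$ and an $H(n_0,g+1)$ exists. Let $b\geq k^2$, and let $p$ be a power of two with $p\geq2b/(g-1)$.

(a) If an $H(b-p,p)$ exists, then there is a plan for $gp$ factors in $b$ blocks with $C=I_p\otimes(fI_g+\frac\delta kJ_g)$.

(b) If $\delta$ is even and an $H(b-2p,p)$ exists, then there is a POTB for $gp$ factors in $b$ blocks with $C=fI$.
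\end{theo}

{\bf Proof :} We first construct the cells. Let $Q$ be the $g\times g$ matrix with entries $(-1)^{u\cdot v}$, where $u,v$ run over the non-zero binary vectors of length $d$. Then $Q=Q'$, $QJ=JQ=-J$ and $Q^2=(g+1)I-J$.

Change the signs of rows of the $H(n_0,g+1)$ so that its first column consists of ones, and delete that column. The remaining columns add up to zero. If $k-2g=n_0+1$, append a row of ones. If $k-2g=n_0-1$, change the signs of columns so that the first row consists of $-1$'s, and delete that row. In either case we get a $(k-2g)\times g$ matrix $R$ with column sums $1$ and $R'R=n_0I\pm J$. Put
$$X_1=\begin{bmatrix}Q\\-Q\\R\end{bmatrix},\quad
X_2=\begin{bmatrix}J_g\\-J_g\\R\end{bmatrix},\quad
X_3=\begin{bmatrix}J_g-2I\\-J_g\\R\end{bmatrix},\quad
X_4=\begin{bmatrix}J_g-2I\\-J_g\\-R\end{bmatrix}.$$
Their sums are $1,1,-1,-3$. Each $X_i'\Pi X_j$ is a linear combination of $I$, $J$ and $Q$, so these form a set of cells. With $\gamma=(g+1)/2$, their indices satisfy
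$$4\mu_1=2(g+1)+n_0\in\{k+1,k+3\},\qquad\mu_2=\mu_1-\gamma,\qquad\mu_3=\mu_4=\mu_1-\gamma+1 .$$
As $n_0\geq g+1$, we have $k\geq3g$, and hence $k\geq9$ and $\gamma\leq k/4$.

Next we choose the weights. Let $\Delta=b\mu_1-f$. Since $\theta=bk/4-b/(4k)$,
$$k^2/4\leq b/4\leq\Delta\leq3b/4+b/(4k)+1\leq b .$$
Take $w_4=0$ in case (a) and $w_4=\delta/2$ in case (b). Choose $w_3$ with $0\leq w_3<\gamma$ so that $\gamma$ divides $\Delta+w_3+w_4$. Then
\begin{equation}\label{weights}
\Delta=\gamma w_2+(\gamma-1)(w_3+w_4)
\end{equation}
for some integer $w_2$. It is non-negative, because $(\gamma-1)(w_3+w_4)\leq\frac k4\cdot\frac{3k}4<\Delta$. Also, (\ref{weights}) gives
$$w_2+w_3+w_4\leq\Delta/(\gamma-1)\leq2b/(g-1)\leq p .$$
Put $w_1=b-w_2-w_3-w_4$. Then $\sigma=b\mu_1-\Delta=f$.

It remains to find a $b\times p$ array with these weights. Lemma \ref{known} (a) provides $p\times p$ arrays with weights $(p-w_2-w_3,w_2,w_3,0)$ and $(p-w_4,0,0,w_4)$. In case (a), place the first of them above the $H(b-p,p)$. In case (b), place both above the $H(b-2p,p)$. In either case the rows of $H$ are assigned to $A_1$. The result now follows from (\ref{flat}) with $\omega=w_4$. $\Box$

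\vspace{.5em}

We can now answer the question of Section 3 over a range in which the number of factors may be proportional to the number of runs.

\begin{theo}\label{main}
There is an absolute constant $k_0$ with the following property. Let $k\geq k_0$ be odd, let $b\geq k^2$ be a multiple of $4$, and let $m\leq bk/200$ satisfy (\ref{cond}). Then

(a) the maximum of $\lambda(C)$ over all plans is $\lfloor b(k^2-1)/(4k)\rfloor$;

(b) an E-optimal POTB exists if and only if $\delta$ is even.
\end{theo}

{\bf Proof :} Choose powers of two $g+1$ and $p$ with
$$k/14<g+1\leq k/7,\qquad b/12<p\leq b/6 .$$
Then $n_0\geq4(g+1)$ and $b-p>b-2p\geq4p$. If $k_0$ is large enough, then $n_0$, $b-p$ and $b-2p$ are large multiples of $4$, and Lemma \ref{known} (c) supplies the three matrices required in Theorem \ref{wide}. For large $k_0$ we also have $g\geq25$, so that $p\geq2b/(g-1)$, and
$$gp\geq(k/14-1)b/12\geq bk/200\geq m.$$

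Retaining $m$ factors of the plans of Theorem \ref{wide}, we get a plan with $\lambda(C)\geq f$, which can be taken to be a POTB if $\delta$ is even. Theorem \ref{Ebound} gives the rest. $\Box$

\vspace{.5em}

{\bf Remark 4.1 :} Each value of $\delta$ corresponds to one residue class of $b$ modulo $k$. By Remark 3.1, for large $k$ and $m=\lfloor bk/200\rfloor$, condition (\ref{cond}) excludes at most $201\log k$ of these $k$ classes. We have not tried to optimize the constants. For small $k$ one should use Theorem \ref{wide} directly. For instance, if $k=21$ and $b\geq512$ is a power of two, part (a) applies with $g=7$ and $p=b$.

\subsection{Blocks of size five}

Let $k=5$ and $b=5q+\delta$, so that $\theta=6b/5$ and $f=6q+\delta$. Here we can reach saturation. Writing $\pm$ for $\pm1$, let
$$B_1=\begin{bmatrix}+&+&-&-\\+&-&-&+\\-&-&+&+\\-&+&+&-\end{bmatrix},\quad
B_2=\begin{bmatrix}+&-&+&-\\-&+&-&+\\+&-&+&-\\-&+&-&+\end{bmatrix},\quad
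B_3=2I_4-J_4,\quad B_4=-B_3 .$$
Let $X_i$ be the $5\times4$ matrix obtained by placing a row of ones above $B_i$. Its column sums $s_i$ are $1,1,-1,3$ for $i=1,2,3,4$ respectively.

\begin{lem}\label{spec}
If there is a $b\times b$ array with weights $(w_1,w_2,w_3,w_4)$, then there is a plan for $4b$ factors in $b$ blocks of size five with $C=I_b\otimes(c_0E_0+c_1E_1+c_2E_2)$. Here $E_0=J_4/4$, $E_1=B_2/4$ and $E_2=I_4-E_0-E_1$ are mutually orthogonal projections, and
\begin{gather*}
c_0=w_3+w_4+\tfrac45(w_1+w_2+w_3-w_4),\\
c_1=4w_2+w_3+w_4,\qquad c_2=2w_1+w_3+w_4 .
\end{gather*}
\end{lem}

{\bf Proof :} The $B_i$ are symmetric. They commute, since $B_1B_2=B_1J=B_2J=0$. So $X_i'\Pi X_j=B_iB_j+(1-s_is_j/5)J$ is symmetric. Further, $B_1^2=8E_2$, $B_2^2=16E_1$ and $B_3^2=B_4^2=4I$. Hence the four matrices $\frac14X_i'\Pi X_i$ are
$$\tfrac45E_0+2E_2,\qquad\tfrac45E_0+4E_1,\qquad I+\tfrac45E_0,\qquad I-\tfrac45E_0 .$$
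Now apply Lemma \ref{plug}. $\Box$

\begin{center}
{\bf Table 4.2.1 : Weights and eigenvalues for $b=5q+\delta$}

\vskip5pt
\begin{tabular}{c|cccc|ccc}
$\delta$&$w_1$&$w_2$&$w_3$&$w_4$&$c_0$&$c_1$&$c_2$\\ \hline
1&$2q$&$q$&$2q+1$&0&$f+4/5$&$f$&$f$\\
2&$2q$&$q$&$2q+1$&1&$f$&$f$&$f$\\
3&$2q+1$&$q+1$&$2q+1$&0&$f+2/5$&$f+2$&$f$\\
4&$2q+2$&$q+1$&$2q+1$&0&$f+1/5$&$f+1$&$f+1$\\ \hline
\end{tabular}
\end{center}

\begin{theo}\label{five}
Let $k=5$, let $b$ be a power of two, and let $m\leq4b$. Recall that $f=\lfloor6b/5\rfloor$.

(a) If $b\equiv1\pmod5$ and $m>b$, there is an A-, D- and E-optimal plan with $\lambda(C)=f$.

(b) If $b\equiv2\pmod5$ and $m\geq1.76\,b$, there is an E-optimal POTB with $C=fI$.

(c) If $b\equiv3\pmod5$ and $m\geq3.16\,b$, there is an E-optimal plan with $\lambda(C)=f$.

(d) If $b\equiv4\pmod5$ and $m>b$, the maximum of $\lambda(C)$ lies in the interval $[f+\frac15,f+\frac35]$.

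In cases (a) and (c), no POTB is E-optimal.
\end{theo}

{\bf Proof :} We first show that the arrays of Table 4.2.1 exist. Lemma \ref{known} (a) provides them when $\delta\neq2$, and also when $b=2$. In the remaining case $b=2^{4j+1}$ with $j\geq1$, and $q=6\sum_{i<j}16^i$. The weights in Lemma \ref{known} (b) then consist of two $1$'s together with
$$16^i\cdot(1,1,2,2,4,4,8,8),\qquad0\leq i<j .$$
Adding together some matrices of an array gives an array in which their weights are added. For each $i$, assign $16^i(8+4)$ to $w_1$, $16^i(1+1+2+2)$ to $w_2$, and $16^i(8+4)$ to $w_3$. Assign one of the remaining $1$'s to $w_3$ and the other to $w_4$. This gives $(2q,q,2q+1,1)$.

So Lemma \ref{spec} yields saturated plans with the tabulated eigenvalues. In case (a), $C=I_b\otimes(fI_4+\frac15J_4)$. Deleting factors as evenly as possible from the $b$ groups of four gives (\ref{Cstar}), and Theorem \ref{ADE} applies.

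In the other cases retain any $m$ factors. Since $(5/2)^{1.76}>5$ and $(5/3)^{3.16}>5$, condition (\ref{cond}) holds in cases (b) and (c), as it does in case (a). So Theorem \ref{Ebound} gives (b), (c) and the last statement. In case (d), the lower bound comes from the table and the upper bound from Theorem \ref{ADE}. $\Box$

\vspace{.5em}

{\bf Example :} For $b=2$, part (b) gives the following POTB with $C=2I_8$. It has the same information per factor as the seven-factor plan of Bagchi and Bagchi (2020), and it is saturated.

\begin{center}
{\bf Table 4.2.2 : An E-optimal POTB for a $2^8$ experiment}

\vskip5pt
\begin{tabular}{c|ccccc|ccccc}
Factor&\multicolumn{5}{c|}{Block 1}&\multicolumn{5}{c}{Block 2}\\ \hline
1&1&1&0&0&0&1&0&1&1&1\\
2&1&0&1&0&0&1&1&0&1&1\\
3&1&0&0&1&0&1&1&1&0&1\\
4&1&0&0&0&1&1&1&1&1&0\\
5&1&0&1&1&1&0&0&1&1&1\\
6&1&1&0&1&1&0&1&0&1&1\\
7&1&1&1&0&1&0&1&1&0&1\\
8&1&1&1&1&0&0&1&1&1&0\\ \hline
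\end{tabular}
\end{center}

The next member of this series has $128$ factors in $32$ blocks, with $C=38I$. Their plan on $32$ blocks has $112$ factors, with $C=32I$. In general their plan on $2h$ blocks has $C=2hI_{7h}$, and it can be improved whether or not $h$ is a power of two.

\begin{theo}\label{better}
If a Hadamard matrix of order $h\geq2$ exists, then there is a plan for $8h$ factors in $2h$ blocks of size five with $\lambda(C)=21h/10$. Consequently, a plan for $7h$ factors in these blocks with $C=2hI$ is not E-optimal.
\end{theo}

{\bf Proof :} We use the multiplication device of Agaian (1985). Take a $4\times4$ array $A_1,A_2,A_3$ with weights $(2,1,1)$. Let $A_i^+$ and $A_i^-$ consist of the first two and the last two rows of $A_i$. Write the Hadamard matrix as $[H_1\;H_2]$, with $h/2$ columns in each part, and put $U=(H_1+H_2)/2$ and $V=(H_1-H_2)/2$. Exactly one of $U,V$ is non-zero in each position. Moreover, $U'U=V'V=\frac h2I$ and $U'V=0$.

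The $2h\times2h$ matrices $\hat A_i=U\otimes A_i^++V\otimes A_i^-$ therefore satisfy $\hat A_i'\hat A_j=\frac h2I\otimes A_i'A_j$. They form an array with weights $(h,h/2,h/2)$. Lemma \ref{spec}, with $w_4=0$, gives $c_0=21h/10$ and $c_1=c_2=5h/2$. Deleting any $h$ factors proves the second statement. $\Box$

\vspace{.5em}

{\bf Discussion :} Theorem \ref{better} contradicts Theorem 4.5 (b) of Bagchi and Bagchi (2020). The proof given there relies on a bound for a number of runs congruent to $2$ modulo $4$, whereas $10h$ is a multiple of $4$. Their construction, and the E-optimality of their plan on two blocks, are not affected.

Theorem \ref{five} determines the E-optimum for their set up ($b=2h$, $m=7h$) when $h$ is a power of two and $h\not\equiv2\pmod5$. For the other values of $h$ we have proved only bounds. In particular, we do not know whether the value $f+1/5$ in Theorem \ref{five} (d) is the optimum for $m>3b$.

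\section{Reference}
\begin{enumerate}
\item Agaian, S.S. (1985). Hadamard Matrices and Their Applications. Lecture Notes in Mathematics, vol. 1168, Springer.

\item Bagchi, B. and Bagchi, S. (2020). Aspects of optimality of plans orthogonal through other factors. arXiv preprint, December 2020.

\item Bagchi, S. (2010). Main effect plans orthogonal through the block factor. Technometrics, vol. 52, p : 243-249.

\item Caro, Y. (1979). New results on the independence number. Technical report, Tel Aviv University.

\item de Launey, W. (2000). On the asymptotic existence of partial complex Hadamard matrices and related combinatorial objects. Discrete Appl. Math., vol. 102, p : 37-45.

\item Ehlich, H. (1964). Determinantenabsch\"atzungen f\"ur bin\"are Matrizen. Math. Z., vol. 83, p : 123-132.

\item Geramita, A.V. and Seberry, J. (1979). Orthogonal Designs: Quadratic Forms and Hadamard Matrices. Marcel Dekker.

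\item Jacroux, M. (2013). A note on the optimality of 2-level main effects plans in blocks of odd size. Statist. Probab. Lett., vol. 83, p : 1163-1166.

\item Jacroux, M. and Kealy-Dichone, B. (2014). On the E-optimality of blocked main effects plans when $n\equiv3\pmod4$. Statist. Probab. Lett., vol. 87, p : 143-148.

\item Jacroux, M. and Kealy-Dichone, B. (2015). On the E-optimality of blocked main effects plans when $n\equiv2\pmod4$. Sankhya B, vol. 77, p : 165-174.

\item Mukerjee, R., Dey, A. and Chatterjee, K. (2002). Optimal main effect plans with non-orthogonal blocking. Biometrika, vol. 89, p : 225-229.

\item Robinson, P.J. (1977). Using product designs to construct orthogonal designs. Bull. Austral. Math. Soc., vol. 16, p : 297-305.

\item SahaRay, R. and Dutta, G. (2018). On the optimality of blocked main effects plans with even number of runs. J. Stat. Theory Pract., vol. 12, p : 136-150.

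\item Wallis, J. Seberry (1976). On the existence of Hadamard matrices. J. Combin. Theory Ser. A, vol. 21, p : 188-195.

\item Wei, V.K. (1981). A lower bound on the stability number of a simple graph. Technical memorandum, Bell Laboratories.

\item Wojtas, M. (1964). On Hadamard's inequality for the determinants of order non-divisible by 4. Colloq. Math., vol. 12, p : 73-83.
\end{enumerate}

\end{document}
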